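# A Short Proof of the Null Limit of the Cox Score under Covariate-Adaptive Randomization with Treatment-Independent Censoring

Claude

*Autonomous unpublished manuscript*

**Summary.** Covariate-adaptive randomization makes treatment assignments dependent, which changes the null distribution of the log-rank and Cox score statistics. Theorem 1 of Ye and Shao (2018) gives the limit for a possibly misspecified working Cox model with bounded covariates and positive definite information. It assumes that censoring is non-informative and has the same conditional law in both arms, and that the normalized imbalances in finitely many strata either vanish or tend to independent centred normal variables with a common variance. We prove this theorem, under the same assumptions, by a symmetry argument. The score is exactly a signed sum of residuals, and under the null hypothesis these residuals are exchangeable within strata given the assignments. A second-moment identity in the manner of Hájek then shows that mean-square consistency of the residuals, with no rate, suffices to linearize the score. The proof uses no martingale or empirical process theory and no expansion of the treatment score in the nuisance parameter. The same consistency statement gives the null limits of the robust and calibrated score tests.

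*Keywords*: Cox model; Exchangeability; Log-rank test; Model misspecification; Stratified randomization.

## 1. Introduction

A two-arm trial that tosses a fair coin for each arriving patient can end with arms that differ in important prognostic factors. Many trials therefore let each assignment depend on baseline covariates and on earlier assignments. Common schemes are stratified permuted blocks (Zelen, 1974), stratified versions of the biased coin (Efron, 1971) and the urn design (Wei, 1978), and minimization (Pocock and Simon, 1975). The resulting assignments are dependent, so limit theorems derived for simple randomization have to be re-examined.

For linear statistics this was done by Shao et al. (2010) and Bugni et al. (2018). For censored failure times, Lin and Wei (1989), Kong and Slud (1997) and DiRienzo and Lagakos (2001) studied tests from a misspecified Cox model under simple randomization. Ye and Shao (2018) joined these two lines of work. Their Theorem 1 gives the null limit of the partial likelihood score under covariate-adaptive randomization, and their results on conservativeness and calibration follow from it.

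The difficulty is that the score is non-linear in the dependent assignments. Ye and Shao first replace the estimated nuisance coefficient by its limit. They then replace the risk-set ratios by a linear expression in the patients' counting and at-risk processes. Each replacement must be accurate to $o_p(n^{1/2})$, and both are deferred to a supplement. Later work builds on this linearization: Johnson et al. (2022) quote it for designs with correlated imbalances, and Ye et al. (2024) start from its log-rank form. Our comparisons are with the arguments as set out in the main texts of these papers.

The purpose of this article is to prove the theorem without either expansion. The assumptions are those of Ye and Shao (2018) and are listed in Section 2. The proof is simpler in three ways. First, under the null hypothesis the observed responses and covariates, with the treatment labels removed, are independent and identically distributed (i.i.d.) whatever the design. All estimation therefore takes place in an ordinary random sample. Second, the design enters the linearization only through one second-moment identity, which handles the nuisance coefficient and the risk sets together. Third, the only analytic input to that identity is consistency of the residuals, which is needed in any case to estimate the variance.

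The ingredients have earlier sources. Writing a test statistic as a sum of scores or residuals computed without the treatment labels goes back to Peto and Peto (1972) and Gail et al. (1988). Kojima (2026) studies such statistics under minimization for continuous and binary outcomes. Comparing exchangeable scores with independent ones through a second moment is Hájek's (1961) method for linear rank statistics; see also van der Vaart (1998, Chapter 13). The final split into a within-stratum part and an imbalance part, with a conditional central limit theorem for the former, is that of Ye and Shao (2018), following Shao et al. (2010). What we add is the observation that Hájek's method, applied given the assignments, linearizes the misspecified Cox score. We do not know of an earlier proof along these lines.

Section 2 gives the design, the model and the assumptions. Section 3 derives the theorem and its consequences for testing, and Section 4 summarizes the argument and its scope. Two consistency statements about i.i.d. data are proved in the Appendix.

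## 2. Design and Hypothesis Testing

### 2.1. Design

For patient $i=1,\dots,n$, let $V_i$ collect all covariates, which may be unobserved or time-varying. The design uses a baseline component $Z_i$ of $V_i$ with finitely many values $z$, each of probability $\pi_z>0$. Let $I_i\in\{0,1\}$ be the assigned treatment and put $\epsilon_i=2I_i-1$. Stratum $z$ has $n_z$ patients and imbalance

$$
D_n(z)=\sum_{i:Z_i=z}\epsilon_i . \tag{1}
$$

The theorem concerns designs with one of two properties.

- **(D1)** $n_z^{-1/2}D_n(z)\xrightarrow{P}0$ for each $z$. In this case we put $\nu_D=0$.
- **(D2)** For some $\nu_D>0$, the variables $n_z^{-1/2}D_n(z)$ converge jointly in distribution to independent $N(0,\nu_D)$ variables.

Ye and Shao phrase (D2) as convergence in each stratum together with independence across strata. We take independence to mean mutual independence and keep only the joint limit that it implies. Section 3.1 explains why this reading is needed. Stratified permuted blocks and the stratified biased coin satisfy (D1). Simple randomization satisfies (D2) with $\nu_D=1$, and the stratified urn design satisfies it with $\nu_D=1/3$.

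Until its last step, the proof uses only the following consequence of either property.

- **(D0)** $D_n(z)=O_p(n^{1/2})$ for each $z$.

### 2.2. Hypothesis Testing

Under treatment $j=0,1$, patient $i$ has failure time $X^*_{ij}$ and censoring time $C_{ij}$. Put $X_{ij}=\min(X^*_{ij},C_{ij})$ and $\delta_{ij}=1(X^*_{ij}\le C_{ij})$. The observed pair $(X_i,\delta_i)$ is $(X_{ij},\delta_{ij})$ with $j=I_i$. The vectors $(X^*_{i0},C_{i0},X^*_{i1},C_{i1},V_i)$ are i.i.d. and satisfy three conditions.

- **(C1)** Given $Z_1,\dots,Z_n$, the collection of these vectors is independent of $(I_1,\dots,I_n)$.
- **(C2)** Given $V_i$, the times $X^*_{ij}$ and $C_{ij}$ are independent, for $j=0,1$.
- **(C3)** Given $V_i$, the times $C_{i0}$ and $C_{i1}$ have the same law.

The null hypothesis $H_0$ says that $X^*_{i0}$ and $X^*_{i1}$ have the same hazard $\lambda(t,V_i)$ given $V_i$. All probabilities below are computed under $H_0$.

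The test uses the working hazard

$$
\lambda_0(t)\exp\{\theta I_i+\beta'W_i(t)\}, \tag{2}
$$

which need not be correct. Here $W_i(t)$ is a measurable function of $(t,V_i)$ with $|W_i(t)|\le K$ for a constant $K$. Failures are counted up to a time $\tau$ with $P(X_{ij}\ge\tau)>0$. Write $Y_i(t)=1(X_i\ge t)$ and $d_i=\delta_i1(X_i\le\tau)$, and define $Y_{ij}(t)$ and $d_{ij}$ in the same way from $(X_{ij},\delta_{ij})$. Any term multiplied by $d_k=0$ is read as zero.

The log partial likelihood is

$$
\log L(\theta,\beta)=\sum_{k}d_k\Big[\theta I_k+\beta'W_k(X_k)-\log\sum_iY_i(X_k)e^{\theta I_i+\beta'W_i(X_k)}\Big].
$$

Its derivative in $\theta$ at $\theta=0$ is the score

$$
U_\theta(0,\beta)=\sum_kd_k\Big\{I_k-\sum_iI_iw_{ik}(\beta)\Big\},\qquad
w_{ik}(\beta)=\frac{Y_i(X_k)e^{\beta'W_i(X_k)}}{\sum_lY_l(X_k)e^{\beta'W_l(X_k)}}. \tag{3}
$$

Let $\hat\beta_0$ maximize $L(0,\beta)$, with $\hat\beta_0=0$ if there is no unique maximizer. Ye and Shao write $\beta_*$ for its limit,

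$$
\hat\beta_0\xrightarrow{P}\beta_*, \tag{4}
$$

and impose one further condition.

- **(C4)** At $\beta=\beta_*$, the matrix $-n^{-1}\partial^2\log L(0,\beta)/\partial\beta\,\partial\beta'$ converges in probability to a positive definite matrix $H$.

They quote (4) from Struthers and Kalbfleisch (1986), where $\beta_*$ is the root of the limiting score equation for $\beta$. So that nothing rests on this citation, Appendix A.2 proves (4) from that definition and (C4). We use (C4) nowhere else. If the working model has no covariates, then (4) and (C4) are void and (3) is the log-rank numerator.

To describe the limit, define for $0\le t\le\tau$

$$
h_i(t)=Y_i(t)e^{\beta_*'W_i(t)},\qquad s(t)=E\{h_i(t)\},\qquad p(t)=E\{Y_i(t)\lambda(t,V_i)\}/s(t),
$$

and

$$
O_{ij}=\frac12\Big\{d_{ij}-\int_0^\tau Y_{ij}(t)e^{\beta_*'W_i(t)}p(t)\,dt\Big\}. \tag{5}
$$

Put $e_z=E(O_{ij}\mid Z_i=z)$, $E_i=e_{Z_i}$ and $\sigma^2=E\{\operatorname{var}(O_{ij}\mid Z_i)\}$. Step 1 below shows that $s$, $p$, $e_z$ and $\sigma^2$ depend on neither $i$ nor $j$.

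## 3. Theorem and Methods

### 3.1. Asymptotics of the score

Assume (C1)–(C4) and (D0). Let $\mathcal G$ be the $\sigma$-field generated by $(I_i,Z_i)$, $i\le n$, and let $\xi_i=(X_i,\delta_i,V_i)$.

**Step 1. The unlabelled data are i.i.d.** By $H_0$, (C2) and (C3), the law of $(X^*_{ij},C_{ij})$ given $V_i$ is the same product measure for both $j$. Hence the law $Q_z$ of $(X_{ij},\delta_{ij},V_i)$ given $Z_i=z$ does not depend on $j$. Since the $I_i$ are $\mathcal G$-measurable, (C1) gives

$$
(\xi_1,\dots,\xi_n)\mid\mathcal G\ \sim\ Q_{Z_1}\otimes\cdots\otimes Q_{Z_n}. \tag{6}
$$

The right side does not involve the assignments. Averaging over the i.i.d. $Z_i$ shows that the $\xi_i$ are i.i.d., with the law of $(X_{10},\delta_{10},V_1)$.

Let $O_i=\frac12\{d_i-\int_0^\tau h_i(t)p(t)\,dt\}$. This is a fixed function of $\xi_i$, and it equals $O_{ij}$ with $j=I_i$. By (C2), an observed failure time has subdensity $\lambda(t,V_i)P(X_i\ge t\mid V_i)$ given $V_i$. Thus, for bounded measurable $f$,

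$$
E\{d_if(X_i)\}=\int_0^\tau f(t)s(t)p(t)\,dt. \tag{7}
$$

On $[0,\tau]$ we have $h_i\le e^{K|\beta_*|}$ and $s\ge e^{-K|\beta_*|}P(X_1\ge\tau)>0$. Taking $f=1$ in (7) therefore shows that $p$ is integrable, that $O_i$ is bounded, and that $E(O_i)=0$.

**Step 2. The score is a signed sum of residuals.** Define

$$
\hat O_i=\frac12\Big\{d_i-\sum_kd_kw_{ik}(\hat\beta_0)\Big\}.
$$

Exchanging the sums in (3) gives $U_\theta(0,\hat\beta_0)=2\sum_iI_i\hat O_i$. Also $\sum_i\hat O_i=0$, because $\sum_iw_{ik}=1$ for each $k$. Hence, exactly,

$$
U_\theta(0,\hat\beta_0)=\sum_i\epsilon_i\hat O_i. \tag{8}
$$

The errors $R_i=\hat O_i-O_i$ are functions of the i.i.d. sample $\xi_1,\dots,\xi_n$ alone. Appendix A.1 shows, from (4) and the variance of a sample mean, that

$$
\rho_n=n^{-1}\sum_iR_i^2\xrightarrow{P}0. \tag{9}
$$

**Step 3. Exchangeability removes the errors.** Put $\tilde R_i=R_i1(\rho_n\le1)$. The estimator $\hat\beta_0$ is a symmetric function of the $\xi_i$, so permuting the $\xi_i$ permutes the $\tilde R_i$ in the same way. The law (6) is invariant under permutations within a stratum. Given $\mathcal G$, the $\tilde R_i$ in any one stratum are therefore exchangeable, while the signs $\epsilon_i$ are constants.

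Fix $z$. Since $n_z/n\to\pi_z>0$, we may suppose that $n_z\ge2$. For distinct $i,k$ in this stratum, let $a=E(\tilde R_i^2\mid\mathcal G)$ and $b=E(\tilde R_i\tilde R_k\mid\mathcal G)$. These do not depend on $i$ and $k$. The Cauchy–Schwarz inequality gives $|b|\le a$, and summing over the stratum gives $n_za\le nE\{\min(\rho_n,1)\mid\mathcal G\}$. The sum of $\epsilon_i\epsilon_k$ over ordered pairs $i\ne k$ in the stratum is $D_n(z)^2-n_z$. Consequently

$$
E\Big\{\Big(n^{-1/2}\sum_{i:Z_i=z}\epsilon_i\tilde R_i\Big)^2\,\Big|\,\mathcal G\Big\}
=\frac{n_z(a-b)+D_n(z)^2b}{n}
\le\Big\{2+\frac{D_n(z)^2}{n_z}\Big\}E\{\min(\rho_n,1)\mid\mathcal G\}. \tag{10}
$$

The first factor on the right is $O_p(1)$ by (D0). The second is $o_p(1)$, because its expectation tends to zero by (9). Chebyshev's inequality given $\mathcal G$, followed by bounded convergence, shows that $n^{-1/2}\sum_{i:Z_i=z}\epsilon_i\tilde R_i=o_p(1)$.

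There are finitely many strata, and with probability tending to one $\tilde R_i=R_i$ for all $i$. So (8) becomes

$$
n^{-1/2}U_\theta(0,\hat\beta_0)=n^{-1/2}\sum_i\epsilon_iO_i+o_p(1)=U_1+U_2+o_p(1), \tag{11}
$$

where

$$
U_1=n^{-1/2}\sum_i\epsilon_i(O_i-E_i),\qquad U_2=n^{-1/2}\sum_ze_zD_n(z).
$$

**Step 4. The limit.** Let $v(z)=\operatorname{var}(O_i\mid Z_i=z)$, write $\iota=\sqrt{-1}$, and fix a real $u$. By (6), given $\mathcal G$ the variables $\epsilon_i(O_i-E_i)$ are independent, centred and uniformly bounded, with variances $v(Z_i)$. At $un^{-1/2}$, the conditional characteristic function of the $i$th variable is therefore $\exp\{-u^2v(Z_i)/(2n)\}+O(n^{-3/2})$, with a non-random constant. Multiplying and using the law of large numbers,

$$
E(e^{\iota uU_1}\mid\mathcal G)=\exp\Big\{-\frac{u^2}{2n}\sum_iv(Z_i)\Big\}+O(n^{-1/2})\xrightarrow{P}e^{-u^2\sigma^2/2}.
$$

Now multiply by the $\mathcal G$-measurable variable $e^{\iota uU_2}$ and take expectations. Bounded convergence and (11) give

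$$
E\exp\{\iota un^{-1/2}U_\theta(0,\hat\beta_0)\}=e^{-u^2\sigma^2/2}E(e^{\iota uU_2})+o(1). \tag{12}
$$

Under (D1) or (D2), $U_2$ converges in distribution to $N(0,\nu_D\sum_z\pi_ze_z^2)$, since $n_z/n\to\pi_z$. Moreover $\sum_z\pi_ze_z^2=\operatorname{var}(E_i)$, since $E(E_i)=E(O_i)=0$. Lévy's continuity theorem completes the proof of the following result. Its part (b) is Theorem 1 of Ye and Shao (2018).

**Theorem 1.** *In the setting of Section 2, with finitely many strata, bounded working covariates and $P(X_{ij}\ge\tau)>0$, assume $H_0$ and (C1)–(C4). The working hazard (2) may be misspecified.*

*(a) Under (D0), the linearization (11) holds, and (12) holds for every real $u$.*

*(b) Under (D1) or (D2), with $\nu_D=0$ in the first case,*

$$
n^{-1/2}U_\theta(0,\hat\beta_0)\xrightarrow{D}N\big(0,\ E\{\operatorname{var}(O_{ij}\mid Z_i)\}+\nu_D\operatorname{var}(E_i)\big). \tag{13}
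$$

Two remarks follow from part (a). First, suppose that the vector of the $n^{-1/2}D_n(z)$ has any limit in distribution, say $(\Delta_z)$. Then the normalized score converges in distribution to $\sigma G+\sum_ze_z\Delta_z$, where $G$ is standard normal and independent of $(\Delta_z)$. For jointly normal $\Delta_z$ this gives, under (C3), the variance formula that Johnson et al. (2022) use for minimization.

Second, under (D0) the conclusion (13) holds if and only if $U_2\xrightarrow{D}N(0,\nu_D\operatorname{var}(E_i))$. This convergence is exactly the consequence that Ye and Shao draw from (D2).

It would not be enough for the strata to behave independently two at a time. To see this, take three strata and start from simple randomization. Let $\zeta_z$ be the sign of $D_n(z)$, with a fair coin deciding ties. Reverse every assignment in stratum 3 when $\zeta_1\zeta_2\zeta_3=-1$. Any two strata are then still assigned exactly as under simple randomization. The limits $\Delta_z$ are pairwise independent centred normal variables, but $\Delta_1\Delta_2\Delta_3>0$ almost surely.

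The limit of the score in this example has third moment $6e_1e_2e_3E(\Delta_1\Delta_2\Delta_3)$, so it is not normal when $e_1e_2e_3\ne0$. That occurs for the log-rank score with small $\tau$, no censoring before $\tau$, and equally likely strata with constant hazards $\lambda_z=1,2,4$, because then $2e_z=\tau(\lambda_z-7/3)+o(\tau)$.

### 3.2. Robust and calibrated score tests

Let $\hat E_z$ and $\hat\sigma_z^2$ be the sample mean and sample variance of the $\hat O_i$ in stratum $z$. The robust statistic of Lin and Wei (1989), in the form used by Ye and Shao (2018), and the latter authors' calibrated statistic are

$$
T_S=\frac{U_\theta(0,\hat\beta_0)}{(\sum_i\hat O_i^2)^{1/2}},\qquad
T_{CS}=\frac{U_\theta(0,\hat\beta_0)}{\{\sum_zn_z(\hat\sigma_z^2+\nu_D\hat E_z^2)\}^{1/2}}.
$$

Their denominators need no further estimate. Since $O_i$ is bounded, (9) and the Cauchy–Schwarz inequality give $n^{-1}\sum_i|\hat O_i^r-O_i^r|=o_p(1)$ for $r=1,2$. The pairs $(O_i,Z_i)$ are i.i.d., so the law of large numbers gives

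$$
\hat E_z\xrightarrow{P}e_z,\qquad \hat\sigma_z^2\xrightarrow{P}v(z),\qquad n^{-1}\sum_i\hat O_i^2\xrightarrow{P}\sigma^2+\operatorname{var}(E_i).
$$

Slutsky's theorem now recovers Ye and Shao's conclusions about the two tests.

**Corollary 3.1.** *Under the assumptions of Theorem 1(b), if the variance in (13) is positive, then*

$$
T_S\xrightarrow{D}N\Big(0,\ \frac{\sigma^2+\nu_D\operatorname{var}(E_i)}{\sigma^2+\operatorname{var}(E_i)}\Big),\qquad T_{CS}\xrightarrow{D}N(0,1).
$$

With standard normal critical values, $T_{CS}$ thus has the nominal asymptotic level, while $T_S$ is conservative when $\nu_D<1$ and $\operatorname{var}(E_i)>0$.

## 4. Conclusions

We have proved Theorem 1 of Ye and Shao (2018) from the exact identity (8), the consistency statement (9) and the second-moment bound (10). Three points summarize the argument and its scope.

1. Under $H_0$ and (C1)–(C3), the design does not affect the law of the fitted null model. When (C4) and (D0) also hold, it affects the limit of the score only through $\sum_ze_zD_n(z)$.
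2. The proof needs no rate of convergence for $\hat\beta_0$, no uniform law of large numbers in $t$, and no regularity of the covariate paths beyond boundedness and measurability. It also does not use Ye and Shao's standing assumption $E(I_i\mid Z_1,\dots,Z_n)=1/2$.
3. Condition (C3) supplies the symmetry. The later journal version (Ye and Shao, 2020), as restated by Johnson et al. (2022), allows the two conditional survival functions of the censoring time to differ by a factor depending only on $t$. Then (6) can fail, and we make no claim about that extension or about local alternatives.

## Appendix

Both proofs concern only the i.i.d. sample $\xi_1,\dots,\xi_n$, and both use one bound. For a bounded measurable $g$, put $\bar g(x)=E\{g(x,\xi_1)\}$. Then, for each $i$,

$$
E\Big\{n^{-1}\sum_kg(\xi_i,\xi_k)-\bar g(\xi_i)\Big\}^2\le\frac{4\sup g^2}{n}. \tag{A1}
$$

This holds because the $n$ terms $g(\xi_i,\xi_k)-\bar g(\xi_i)$ are orthogonal. Of any two terms, one has an index $k\ne i$. That term has mean zero given $(\xi_l)_{l\ne k}$, and these variables determine the other term.

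### A.1. Proof of (9)

Let $\hat h_i(t)=Y_i(t)e^{\hat\beta_0'W_i(t)}$ and $\hat s=n^{-1}\sum_i\hat h_i$. By (4), on $[0,\tau]$,

$$
|\hat h_i-h_i|\le\eta_n:=\sup_{|w|\le K}|e^{\hat\beta_0'w}-e^{\beta_*'w}|=o_p(1),\qquad
\hat s\ge e^{-K|\hat\beta_0|}\,n^{-1}\sum_iY_i(\tau).
$$

The last bound has a positive limit in probability, so $1/\hat s=O_p(1)$ uniformly on $[0,\tau]$. Write $-2R_i=A_i+B_i$, where

$$
A_i=\frac1n\sum_kd_k\Big\{\frac{\hat h_i(X_k)}{\hat s(X_k)}-\frac{h_i(X_k)}{s(X_k)}\Big\},\qquad
B_i=\frac1n\sum_kd_k\frac{h_i(X_k)}{s(X_k)}-\int_0^\tau h_i(t)p(t)\,dt.
$$

For $B_i$, apply (A1) to the bounded function $g(\xi_i,\xi_k)=d_kh_i(X_k)/s(X_k)$. By (7), $\bar g(\xi_i)=\int_0^\tau h_i(t)p(t)\,dt$. Hence $E(n^{-1}\sum_iB_i^2)=O(n^{-1})$.

For $A_i$, use the identity

$$
\frac{\hat h_i}{\hat s}-\frac{h_i}{s}=\frac{(\hat h_i-h_i)-(h_i/s)(\hat s-s)}{\hat s}.
$$

Since $h_i/s$ is bounded, it gives

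$$
\max_i|A_i|\le O_p(1)\Big\{\eta_n+\frac1n\sum_kd_k\Big|\frac1n\sum_lh_l(X_k)-s(X_k)\Big|\Big\}.
$$

By (A1) with $g(\xi_k,\xi_l)=d_kh_l(X_k)$, the average over $k$ has expectation $O(n^{-1/2})$. So $\max_i|A_i|=o_p(1)$, and

$$
\rho_n\le\max_iA_i^2+n^{-1}\sum_iB_i^2=o_p(1).\qquad\square
$$

### A.2. Proof of (4)

This is the usual concavity argument, as in Andersen and Gill (1982). That $\beta_*$ is a root of the limiting score equation means

$$
E\big[d_1\{W_1(X_1)-s_1(X_1)/s(X_1)\}\big]=0,\qquad s_1(t)=E\{h_1(t)W_1(t)\}. \tag{A2}
$$

The gradient of $\ell_n(\beta)=n^{-1}\log L(0,\beta)$ at $\beta_*$ is

$$
\frac1n\sum_kd_k\Big\{W_k(X_k)-\frac{n^{-1}\sum_lh_l(X_k)W_l(X_k)}{n^{-1}\sum_lh_l(X_k)}\Big\}.
$$

Write the ratio as $x/y$. Since $|x/y|\le K$, we have $|x/y-s_1/s|\le(|x-s_1|+K|y-s|)/s$, with all functions evaluated at $X_k$. Apply (A1) to $d_ky$ and to each coordinate of $d_kx$. It follows that replacing the ratio by $s_1(X_k)/s(X_k)$ changes the gradient by $o_p(1)$. By (A2) and the law of large numbers, the gradient is $o_p(1)$.

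The second and third derivatives of $-\ell_n$ are averages over $k$ of $d_k$ times the second and third central moments of the vectors $W_l(X_k)$ under the weights $w_{lk}(\beta)$. Thus $\ell_n$ is concave, and its third derivatives are bounded by a constant. Taylor's formula and (C4) give a constant $c$ such that, uniformly in $|q|\le1$,

$$
\ell_n(\beta_*+q)-\ell_n(\beta_*)\le-\tfrac12q'Hq+c|q|^3+o_p(1).
$$

Fix any sufficiently small $r>0$. With probability tending to one, this difference is negative on $|q|=r$ and the Hessian of $\ell_n$ is negative definite on $|q|\le r$. By concavity, $\ell_n$ then has a unique maximizer, and it lies within distance $r$ of $\beta_*$. $\square$
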